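# The Approximability of Adaptive Influence Maximization with Priority

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive *influence maximization with priority* (IMP), a policy picks $k$ seeds one at a time and observes each cascade. It maximizes the expected spread, and it must activate at least $T\le k$ priority users in every realization. The known guarantee for this problem depends on the run and can be zero. We determine the best ratio attainable in polynomial time under the independent cascade model. Let $s=k-T\ge1$, and let $B\in[3,k]$ bound the dispersion (roughly, second moment over mean) of the number of priority users that one seed activates. The answer is
$$r(s,B)=\min\Big\{\sqrt{s/k},\ \frac{s}{k^{2/3}B^{1/3}}\Big\}.$$
We give a policy, PAS, with ratio $\Omega(r)$. Ratio $k^{\epsilon}r$ is NP-hard for every $\epsilon>0$, and an absolute constant times $r$ is NP-hard when $s/k$ and $B/k$ are fixed. For fixed $\rho=T/k<1$ and $B=o(k)$, the exact threshold is the root of $\alpha=1-e^{-(1-\rho)-\rho\alpha}$. On unrestricted instances the threshold is $(k-T+1)/k$ up to a factor $k^\epsilon$, including when $T=k$.

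## 1 Introduction

Influence maximization (IM) asks for $k$ users of a network whose cascade is as large as possible [10]. A campaign often also has an obligation to a particular audience. Pham et al. [13] model this by a priority set $P$ and a threshold $T\le k$, and call the resulting problem IMP. Wang et al. [16] introduce its adaptive version. Their policy AAS observes each cascade before choosing the next seed, and always activates at least $T$ users of $P$.

However, the ratio of AAS is expressed through the number of rounds that it happens to spend on the overall spread. Before the run, this promises only about $(k-T)/k$, and nothing at $T=k$. It has not been known whether this weakness belongs to AAS or to the problem.

We show that the answer depends on how much cascades fluctuate. Call the remaining budget minus the remaining quota the *slack*. A seed costs one unit of slack and refunds one unit for each priority user it activates. A policy without slack can take no risk, so it resembles a gambler who must never go into debt. Our policy maximizes spread while keeping its bets almost fair. Our reduction offers a sequence of slightly favorable bets of growing size. The optimum turns them into a large fortune, while an efficient policy gains only a constant factor. The two bounds meet at $r(s,B)$.

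| Regime | Prior guarantee [16] | Optimal ratio | Tight up to |
|---|---|---|---|
| all instances, $s\ge0$ | $\Omega(s/k)$ | $(s+1)/k$ | $k^\epsilon$ |
| all instances, fixed $\rho<1$ | $1-e^{-(1-\rho)}-\epsilon$ | $\Theta(1-\rho)$ | an absolute constant |
| dispersion $B\ge3$, $s\ge1$ | $\Omega(s/k)$ | $r(s,B)$ | $k^\epsilon$ |
| $2\le B=o(k)$, fixed $\rho<1$ | $1-e^{-(1-\rho)}-\epsilon$ | $\alpha(\rho)$ | additive $\epsilon$ |

For example, with one spare seed and bounded dispersion the ratio improves from $1/k$ to $k^{-2/3}$, and this exponent is optimal. With $B=o(k)$, it improves from $0.095$ to the optimal $0.324$ at $\rho=0.9$, and from $0.010$ to $0.126$ at $\rho=0.99$. Our contributions are the following.

- We design Paced-Adaptive-Selection (PAS), which always meets the threshold and attains these ratios against the best feasible adaptive policy. It also handles any number of overlapping priority groups. A separate policy handles $T=k$. (Section 3)
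- We prove matching hardness on acyclic graphs, using a ladder of lotteries built from critical branching processes. (Section 4)

All proofs are in Appendix A.

## 2 Preliminaries

This section defines the problem and its parameters, and then reviews AAS.

### 2.1 Problem Definition

**Diffusion model.** Let $G=(V,E)$ be a directed graph on $n$ nodes. In the independent cascade model [10], each edge is independently *live* with a given probability and is otherwise *blocked*. A seed activates every node that it reaches along live edges.

A *policy* selects $k\le n$ seeds in sequence, possibly at random. After each selection it sees the state of every edge leaving an active node. It may waste a round on an active node. Let $A_i$ be the active set after $i$ rounds. Given a history with active set $A$, the edges of the *residual graph* $G-A$ still have their original distribution.

**Problem statement.** We are given $P\subseteq V$ and an integer $0\le T\le\min\{k,|P|\}$. A policy $\pi$ is *feasible* if $|A_k\cap P|\ge T$ with probability one. Its spread is $\sigma(\pi)=\mathbb E|A_k|$, and $\mathrm{OPT}$ is the largest spread of a feasible policy. A feasible policy has *ratio* $c$ if $\sigma(\pi)\ge c\cdot\mathrm{OPT}$.

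**Slack.** Put $s=k-T$ and $g(A)=\min\{|A\cap P|,T\}$. The slack after round $i$ is
$$Z_i=(k-i)-(T-g(A_i))=s+g(A_i)-i.$$
It falls by at most one per round. A policy that seeds an inactive priority node whenever $Z_i=0$ keeps $Z_i\ge0$, and is therefore feasible.

**Dispersion.** Let $R(v|A)$ be the random set that $v$ reaches in $G-A$, which is empty for $v\in A$. Define
$$X(v|A)=g(A\cup R(v|A))-g(A),\qquad \Delta(v|A)=\mathbb E|R(v|A)|,\qquad \Delta_P(v|A)=\mathbb EX(v|A).$$
For an integer $B\in[1,k]$, an instance has *dispersion at most $B$* if
$$\mathbb E[X(v|A)^2]\le B\,(1+\Delta_P(v|A))\quad\text{for all }v,A.\tag{1}$$
Every instance satisfies (1) with $B=k$. It also holds if, in $G$ itself, the number of priority nodes reached by any one node has second moment at most $B$. By linearity, (1) remains true for a randomly chosen $v$. For $s\ge1$ we write
$$a(s,B)=\max\{(s/k)^{1/2},(B/k)^{1/3}\},\qquad r(s,B)=\frac{s}{k\cdot a(s,B)}.$$

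### 2.2 Existing Solutions Revisited

AAS [16] approximately maximizes $\Delta(\cdot|A_i)$ when $Z_i\ge1$, and $\Delta_P(\cdot|A_i)$ when $Z_i=0$. Its stated ratio is $1-e^{(\epsilon-1)k^c/k}$, where $k^c$ counts rounds of the first kind. In advance one knows only that $k^c\ge s$.

**Limitations.** The order $s/k$ can occur without any randomness. Take $k$ priority nodes with $Q$ private followers each, $k$ other nodes with $Q+1$ private followers each, and $k$ isolated priority nodes. All edges have probability one. AAS spends its slack on the second group and may then choose isolated nodes, so its ratio tends to $s/k$ as $Q$ grows. It misses the seeds that serve both goals at once.

## 3 Paced-Adaptive-Selection Approach

Section 3.1 describes PAS, and Section 3.2 states its guarantees.

### 3.1 Framework Overview

PAS has two stages. The *paced stage* maximizes spread while requiring a prescribed expected progress $p(A)\le1$ toward the threshold. The *spending stage* uses the remaining slack in the manner of AAS.

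---
**Algorithm 1: PAS**

**Input:** an instance, a horizon $h\le k$, and a pace $p(\cdot)$ that is zero when $g(A)=T$.

1. Set $i\leftarrow0$.
2. **While** $i<h$ and $Z_i\ge1$: *(paced stage)*
   - find a distribution $x$ on $V$ maximizing $\sum_vx_v\Delta(v|A_i)$ subject to $\sum_vx_v\Delta_P(v|A_i)\ge p(A_i)$;
   - seed a node drawn from $x$, observe its cascade, and increase $i$.
3. **While** $i<k$: *(spending stage)*
   - if $Z_i\ge1$, seed a maximizer of $\Delta(\cdot|A_i)$, and otherwise seed an inactive priority node;
   - observe its cascade and increase $i$.
---

The linear program is feasible, because an inactive priority node has $\Delta_P\ge1$ while $g(A)<T$. PAS keeps $Z_i\ge0$, so it is a feasible policy. Let $\tau$ be the length of the paced stage and $\mathrm{ALG}$ the spread of PAS. The lemmas below assume exact marginals. The theorems include the effect of estimating them by sampling.

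### 3.2 Theoretical Analysis

The paced stage may be long only on a rare event, and we must rule out that little value remains on that event. For $\lambda\ge0$ put $H_\lambda(A)=|A|+\lambda g(A)$. Let $U_\lambda(A)$ be the maximum of $\mathbb E[H_\lambda(A\cup R)-H_\lambda(A)]$ over all $k$-seed policies on $G-A$, feasible or not, where $R$ is the set that the policy activates. Define
$$\mathrm{loss}_\lambda(A)=U_\lambda(\emptyset)-U_\lambda(A).$$

**Lemma 3.1.**

1. *For every $k$-seed policy on $G-A$ there is a distribution $x$ with $\sum_vx_v\Delta(v|A)\ge\mathbb E|R|/k$ and $\sum_vx_v\Delta_P(v|A)\ge\mathbb E[g(A\cup R)-g(A)]/k$.*
2. *The function $\mathrm{loss}_\lambda$ is nonnegative and nondecreasing.*
3. *For every policy and stopping time $t\le k$, $\mathbb E\,\mathrm{loss}_\lambda(A_t)\le\mathbb EH_\lambda(A_t)$.*

It follows that leftover slack can be converted into spread.

**Lemma 3.2.** *For every $h$ and $p$, $\mathrm{ALG}\ge\mathbb E[Z_\tau]\,U_0(\emptyset)/(2k)$.*

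Now let $s\ge1$ and $a=a(s,B)$. Use $h=\lfloor ak/2\rfloor$, and use the pace $p(A)=1-a$ while $g(A)<T$. The next two lemmas show that paced rounds are valuable and that there are many of them.

**Lemma 3.3.** *With $\lambda=\mathrm{OPT}/(ak)$, a paced round at active set $A$ has expected gain at least $(\mathrm{OPT}-\mathrm{loss}_\lambda(A))/k$.*

**Lemma 3.4.** *If $ak\ge2$, then $\mathbb E\tau\ge s/(13a)$.*

**Theorem 3.5.** *There is a polynomial-time feasible policy that has ratio $r(s,B)/70$ on every instance with $s\ge1$ and dispersion at most $B$. It does not need to know $B$.*

A different pace gives the exact constant when cascades are small relative to the budget. For $\rho\in[0,1)$, let $\alpha(\rho)$ be the unique root in $(0,1)$ of
$$\alpha=1-e^{-(1-\rho)-\rho\alpha}.$$

**Theorem 3.6.** *Fix $\rho<1$. If $T\le\rho k$ and $B/k\to0$, then PAS with $h=k$ and $p(A)=(T-g(A))/k$ has ratio $\alpha(\rho)-o(1)$.*

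When $s=0$, a policy must first create slack without taking any risk.

**Theorem 3.7.** *For $T=k$ there is a polynomial-time feasible policy with ratio $1/(10k)$.*

**Several priority groups.** Theorems 3.5 and 3.6 use only that $g$ is integer-valued, monotone and submodular, with $g(\emptyset)=0$ and $g(V)=T$. An "inactive priority node" then means any node whose addition increases $g$. Taking $g(A)=\sum_j\min\{|A\cap P_j|,T_j\}$ covers any number of overlapping groups with quotas $T_j\le|P_j|$ that sum to $T$.

## 4 Lottery-Ladder Reduction

We call a ratio $c$ *NP-hard* if a polynomial-time reduction maps a SAT formula to an instance and a number $D>0$, with $\mathrm{OPT}\ge D$ when the formula is satisfiable and $\mathrm{OPT}\le cD$ otherwise. The spread of an efficient policy can be estimated by simulation. Hence no such policy has ratio $(1+\epsilon)c$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

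### 4.1 General Framework

The instance consists of rungs $J,J-1,\dots,0$. Almost all the spread lies on rung $0$, and collecting it requires a large slack. On each other rung, a policy that knows many disjoint sets can double its slack with high probability. If the sets overlap, the bets soon become unfavorable. Before that point, their variance usually ruins a policy with little slack. The next lemma supplies the set systems.

**Lemma 4.1.** *Given a formula and any integer $L$ above a suitable polynomial in its size, one can build in time $\mathrm{poly}(L)$ a family of sets of a common size $N\ge2$ with the following properties. If the formula is satisfiable, some $L$ sets are pairwise disjoint. Otherwise, any $\ell$ sets with a union of size $yN$ satisfy*
$$(1+2\mu)y\le\ell+2C\mu^2L.\tag{2}$$
*This can be arranged in either of two forms:*

1. *for any fixed $\eta\in(0,1)$, with $C=L^\eta$ and all $\mu\in[1/L,1/8]$;*
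2. *for any fixed $\mu_*>0$, with $C=4$ and all $\mu\in[\mu_*,1/8]$.*

**The instance.** Rung $j$ has a length $L_j$, a drift $\mu_j\in[1/k,1/8]$, and an integer depth $1\le d_j\le B/3$. It uses a family from Lemma 4.1 with $L=L_j$ and set size $N_j$. Put $w=4k^3$, where $k$ is large.

- Each set is a *selector* node, and each element of a set is a *hub* node. A selector has probability-one edges to its hubs.
- Each hub of rung $j$ owns a private *lottery*, made of $d_j$ layers of $w$ nodes. The hub has an edge of probability $(1+\mu_j)/(N_jw)$ to each node of the first layer. All edges from one layer to the next are present, with probability $1/w$. The last layer belongs to $P$.
- There are $k$ isolated priority nodes.
- For a parameter $\bar s\ge\max\{s,1\}$, there are $\bar s-s$ *gifts*. A gift is a pair of priority nodes joined by one directed edge of probability one.
- Let $Q$ be the number of nodes so far. Each hub of rung $0$ receives $Q$ private non-priority leaves, attached by probability-one edges.

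Critical branching matters here because every node can be a seed. It gives a selector a payoff of high variance without creating a node whose expected payoff is large.

### 4.2 Theoretical Analysis

We first describe one bet, and then treat the satisfiable and unsatisfiable cases.

**Lemma 4.2.** *Suppose that a seed activates $yN_j$ new hubs of rung $j$ and $X$ new priority nodes. Put $m=(1+\mu_j)y$ and $d=d_j$. Given any history,*
$$\mathbb EX\le m,\qquad\mathbb EX^2\le3d,\qquad-\ln\mathbb Ee^{-\theta X}\le\theta m(1-\theta d/9)\quad(0<\theta\le1/d).$$
*If $y=1$ and the lotteries involved are untouched, then $\mathbb EX\ge1+\mu_j/2$. A seed inside a lottery has $\mathbb EX\le1$ and $\mathbb EX^2\le d$. The instance has dispersion at most $B$.*

**Lemma 4.3.** *Suppose that $\bar s-s+\sum_jL_j\le k$. Suppose also that numbers $z_0,\dots,z_J$ satisfy $z_J\le\bar s$, $z_{j-1}\le\mu_jL_j/4$ for $j\ge1$, and $\mu_jz_j\ge24(j+1)d_j$ for all $j$. If the formula is satisfiable, then $\mathrm{OPT}\ge QN_0L_0/2$.*

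**Lemma 4.4.** *Put $\gamma_j=1/(100(j+1)^2)$. Suppose that every rung satisfies (2) with $\mu=\mu_j$ and a common $C$. Suppose also that every rung satisfies*
$$\mu_j\le\gamma_j\quad\text{and}\quad C\mu_j^3L_j\le\gamma_j^2d_j,\tag{3}$$
*except that rung $0$ may instead satisfy $C\mu_0^2L_0\le\bar s$. Then $\mathrm{OPT}\le9QN_0\bar s/\mu_0$.*

Choosing parameters that satisfy both lemmas gives the converse of Theorem 3.5.

**Theorem 4.5.**

1. *Let $s(k)\in[0,k]$ and $B(k)\in[3,k]$ be integers computable in time $\mathrm{poly}(k)$. For every $\epsilon>0$, the ratio $k^\epsilon r(\max\{s,1\},B)$ is NP-hard on instances with $T=k-s$ and dispersion at most $B$.*
2. *There is an absolute constant $c$ such that, for all fixed rational $\delta,\beta\in(0,1]$, the ratio $c\cdot r(s,B)$ is NP-hard with $s=\lceil\delta k\rceil$ and $B=\lceil\beta k\rceil$.*

Since $r(s,k)=s/k$, Theorems 3.5, 3.7 and 4.5 give the first three rows of the table. In particular, for fixed $T/k<1$, AAS is optimal up to an absolute constant on unrestricted instances. The last row follows from Theorem 3.6 and its converse.

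**Theorem 4.6.** *For every rational $\rho\in[0,1)$ and every $\epsilon>0$, the ratio $\alpha(\rho)+\epsilon$ is NP-hard with $T=\lfloor\rho k\rfloor$ and $B=2$.*

## 5 Related Work

**Non-adaptive IM with constraints.** IGS [13] and SAR [16] meet the threshold in expectation and have data-dependent ratios. Bicriteria guarantees for a submodular objective with a covering constraint appear in [7, 12, 17]. Choosing a direction by a linear program over several objectives is the idea behind the multi-objective continuous greedy method of Chekuri et al. [3], and the paced stage borrows it. These works do not impose a quota on every realization, so ruin plays no role in them.

**Adaptive IM.** Golovin and Krause [8] prove the ratio $1-1/e$ without a quota. Parts 1 and 3 of Lemma 3.1 follow their arguments. De Azevedo and Hennebelle [4] combine the monotonicity of residual single-node influence with Markov's inequality to bound adaptivity gaps. Lemma 3.1 plays a similar role for the optimal value of a whole policy. Tang [14] approximates the average-case and worst-case values of one objective simultaneously. Tang and Yuan [15] constrain the numbers of selected items in each group, whereas our constraint concerns the random outcome.

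**Critical epidemics.** The equation for $\alpha(\rho)$ has the form of the final-size equation of an epidemic. The scale $k^{2/3}$ is that of a random walk with parabolic drift, familiar from Aldous [1] and Martin-Löf [11]. We use this only as intuition. Lemma 4.2 uses the classical generating-function estimate for critical branching [2], and Lemma 4.3 uses Lundberg's exponential ruin bound.

## 6 Conclusion

The approximability of adaptive IMP is governed by the spare budget $s$ and the dispersion $B$. For $s\ge1$ it has two regimes, which meet at $s=k^{1/3}B^{2/3}$. Two gaps remain. The factor $k^\epsilon$ in Theorem 4.5(1) is inherited from the hardness of independent set. For $T=k$ and $B$ much smaller than $k$, we place the threshold only between $\Omega(1/k)$ and $k^\epsilon(k^2B)^{-1/3}$. We have not optimized constants or running times, and we report no experiments.

## A Appendix

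### A.1 Known Hardness Results

**Fact A.1 ([5, 6]).** *For every $\epsilon>0$, SAT reduces in polynomial time to families of sets of a common size $N$ over a universe of size $NL_*$, as follows. If the formula is satisfiable, some $L_*$ sets partition the universe. Otherwise, for every $\ell$, any $\ell$ sets cover at most a fraction $1-e^{-\ell/L_*}+\epsilon$ of it.*

The usual statement has $(1-1/L_*)^\ell$ in place of $e^{-\ell/L_*}$, for $\ell\le c_0L_*$ with $c_0$ an arbitrary constant. Our form follows because $L_*$ may be taken larger than any constant, and the bound is trivial for $\ell>c_0L_*$ once $e^{-c_0}\le\epsilon$. Duplicating elements ensures $N\ge2$.

**Fact A.2 ([9, 18]).** *For every $\epsilon>0$, it is NP-hard to distinguish $\nu$-node graphs with independence number at least $\nu^{1-\epsilon}$ from those with independence number at most $\nu^\epsilon$.*

### A.2 Proofs for Results in Section 3

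**Proof of Lemma 3.1.** (1) In a common realization, $A\subseteq A'$ implies $R(v|A')\subseteq R(v|A)$. Since $g$ is monotone and submodular, both $\Delta(v|\cdot)$ and $\Delta_P(v|\cdot)$ are nonincreasing. Let $kx_v$ be the expected number of times the policy selects $v$, and sum its conditional gains over the $k$ rounds.

(2) Let $A\subseteq A'$. A policy for $G-A'$ can be run on $G-A$ by ignoring all edges that touch $A'$. It activates a set $R$ containing the set $R'$ that it would activate in $G-A'$, so it sees all the feedback it needs. Moreover,
$$H_\lambda(A\cup R)-H_\lambda(A)\ge H_\lambda(A'\cup R')-H_\lambda(A').$$
Hence $U_\lambda(A)\ge U_\lambda(A')$.

(3) Run a policy attaining $U_\lambda(\emptyset)$ from scratch on the same realization, and let $A^\circ$ be its final active set. Condition on the given policy's history up to time $t$. All edges from $A_t$ to its complement are blocked. Thus $A^\circ\setminus A_t$ is exactly the set that the second policy's seeds reach in $G-A_t$.

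Edges touching $A_t$ are conditionally independent of the edges of $G-A_t$, so they can be regarded as internal randomness. The second policy is therefore a $k$-seed policy on $G-A_t$. It follows that the conditional expectation of $H_\lambda(A^\circ)$ is at most $H_\lambda(A_t)+U_\lambda(A_t)$. Take expectations. ∎

**Proof of Lemma 3.2.** We have $Z_\tau\le k-\tau$, and the slack falls by at most one per round. So the first $Z_\tau$ rounds of the spending stage maximize $\Delta$. By Lemma 3.1, such a round at $A_i$ has conditional expected gain at least
$$U_0(A_i)/k\ge(U_0(\emptyset)-\mathrm{loss}_0(A_k))/k.$$
Summing gives
$$\mathrm{ALG}\ge\mathbb E[Z_\tau]U_0(\emptyset)/k-\mathbb E\,\mathrm{loss}_0(A_k)\ge\mathbb E[Z_\tau]U_0(\emptyset)/k-\mathrm{ALG}.\qquad∎$$

**Proof of Lemma 3.3.** An optimal feasible policy shows that $U_\lambda(\emptyset)\ge\mathrm{OPT}+\lambda T$. Take a policy attaining $U_\lambda(A)$. Write its expected gains in $|\cdot|$ and $g$ as $f$ and $T-u$. Since $g\le T$, we have $u\ge0$. Also,
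$$f\ge\mathrm{OPT}+\lambda u-\mathrm{loss}_\lambda(A).$$
Lemma 3.1(1) gives a distribution with spread gain at least $f/k$ and progress at least $1-(s+u)/k$. If $g(A)=T$ or $s+u\le ak$, this distribution satisfies the pace constraint and we are done.

Otherwise, give it weight $ak/(s+u)<1$ and put the remaining weight on an inactive priority node. The mixture has progress at least $1-a$. Since $s\le a^2k\le ak$, we have $\mathrm{OPT}+\lambda u=\lambda(ak+u)\ge\lambda(s+u)$. The mixture therefore gains at least $(\lambda ak-\mathrm{loss}_\lambda(A))/k$, as claimed. ∎

**Proof of Lemma 3.4.** Put $\theta=1/(a^2k)$, so that $\theta\le\theta s\le1$ and $\theta B\le a\le1$. Let $\varphi(z)=(1-e^{-\theta z})/\theta$. Let $\tilde Z$ be the slack, frozen once the threshold is met.

Consider a paced round before freezing. It changes the slack by $\xi=X-1\ge-1$, where $m=\mathbb EX\ge1-a$. By (1), $\mathbb E\xi^2\le\mathbb EX^2+1\le B(2+m)$. Hence
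$$\mathbb E\xi-\theta\mathbb E\xi^2\ge(1-\theta B)(m-1)-3\theta B\ge-4a.$$
Since $e^y\le1+y+y^2$ for $y\le1$, at every $z\ge0$ we have
$$\mathbb E\varphi(z+\xi)-\varphi(z)\ge e^{-\theta z}(\mathbb E\xi-\theta\mathbb E\xi^2)\ge-4a.$$
Therefore $\mathbb E\varphi(\tilde Z_\tau)\ge\varphi(s)-4a\,\mathbb E\tau$.

Once the threshold is met, the slack stays positive until round $k$. Thus $\tau<h$ implies $\tilde Z_\tau=0$. Using $h\ge ak/4$, we get
$$\mathbb E\varphi(\tilde Z_\tau)\le\Pr[\tau=h]/\theta\le\mathbb E\tau/(\theta h)\le4a\,\mathbb E\tau.$$
So $8a\,\mathbb E\tau\ge\varphi(s)\ge(1-1/e)s$, which proves the lemma. ∎

**Proof of Theorem 3.5.** First assume exact marginals and known $B$. If $ak<2$, then $h=0$. As $a\ge k^{-1/2}$, we also have $k<4$ and $a>1/2$. Lemma 3.2 then gives ratio $s/(2k)\ge r(s,B)/4$.

Otherwise, Lemmas 3.3 and 3.1(2) give
$$k\cdot\mathrm{ALG}\ge\mathbb E[\tau]\,\mathrm{OPT}-h\,\mathbb E\,\mathrm{loss}_\lambda(A_\tau).$$
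Since $g(A_\tau)\le\tau+Z_\tau$, Lemma 3.1(3) bounds the last expectation by $\mathrm{ALG}+\lambda(\mathbb E\tau+\mathbb EZ_\tau)$. Now $h\le k/2$ and $h\lambda\le\mathrm{OPT}/2$, so
$$\tfrac32\,\mathrm{ALG}\ge(\mathbb E\tau-\mathbb EZ_\tau)\,\mathrm{OPT}/(2k).$$
Add Lemma 3.2, using $U_0(\emptyset)\ge\mathrm{OPT}$, and apply Lemma 3.4:
$$\mathrm{ALG}\ge\mathbb E[\tau]\,\mathrm{OPT}/(5k)\ge r(s,B)\,\mathrm{OPT}/65.$$

*Sampling.* Let $\zeta$ be a sufficiently small inverse polynomial in $n$. In each round, polynomially many simulations estimate all marginals within $\zeta$, except with probability $\zeta/n$. Use the estimates and lower the pace by $\zeta$. Given the history, each round then falls short of the exact gain and of the pace by at most $3\zeta$ in expectation. Inequality (1) is unaffected. The bounds above change by $\zeta\cdot\mathrm{poly}(n)$, which is negligible because $r(s,B)\,\mathrm{OPT}\ge1/n$. Feasibility is unaffected because the slack is observed exactly.

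Finally, simulate the policies for all $B\in\{1,\dots,k\}$ and execute the one with the best estimated spread. This also costs only an inverse polynomial. ∎

**Proof of Theorem 3.6.** Consider the process that runs paced rounds regardless of the slack. It agrees with PAS until the slack first reaches zero.

At any history, rerun an optimal feasible policy on the same realization, as in the proof of Lemma 3.1(3). It removes the entire deficit $D_i=T-g(A_i)$. Lemma 3.1(1) thus gives a distribution satisfying the pace constraint, and
$$\mathbb E|A_{i+1}|-\mathbb E|A_i|\ge(\mathrm{OPT}-\mathbb E|A_i|)/k.$$
Hence $\mathbb E|A_i|\ge(1-e^{-i/k})\mathrm{OPT}$.

Put $X_i=D_{i-1}-D_i$, $p_i=D_{i-1}/k$ and $w_i=(1-1/k)^{-i}\le4$. Then
$$w_iD_i=T-\sum_{j\le i}w_j(X_j-p_j).$$
Given the past, $m=\mathbb EX_j\ge p_j$ and $p_j\le1$. For $0\le t\le1/B$, inequality (1) yields
$$\mathbb Ee^{-tX_j}\le1-tm+t^2B(1+m)/2\le e^{-tp_j+t^2B}.$$
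Fix a small $\epsilon>0$ and take $t=\epsilon w_j/(32B)$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\epsilon^2k/(64B)}$ we have $w_iD_i\le T+\epsilon k$ for all $i$. On this event,
$$Z_i/k\ge1-x-\rho e^{-x}-\epsilon,\qquad x=i/k.$$
The function $1-x-\rho e^{-x}$ has slope at most $-(1-\rho)$. It vanishes at the point $x^*$ with $1-e^{-x^*}=\alpha(\rho)$. So the slack stays positive while $x\le x^*-2\epsilon/(1-\rho)$.

If the slack reaches zero earlier, the conditional expected further gain of the process is at most $U_0(\emptyset)$. Lemma 3.2 with $h=0$ shows that $U_0(\emptyset)\le2\,\mathrm{OPT}/(1-\rho)$. Therefore
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\ge\alpha(\rho)-\frac1k-\frac{2\epsilon+2e^{-\epsilon^2k/(64B)}}{1-\rho}.$$
Take $\epsilon=(B/k)^{1/3}$. Sampling is handled as in Theorem 3.5. ∎

**Proof of Theorem 3.7.** Let $v^*$ attain $f^*=\max_v\Delta(v|\emptyset)$, so that $\mathrm{OPT}\le kf^*$. An *anchor* of $v$ is a priority node reachable from $v$ along probability-one edges, possibly $v$ itself. Let $f^\circ$ be the largest $\Delta(v|\emptyset)$ among nodes with an anchor. Each policy below finishes by seeding inactive priority nodes.

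Policy $\pi_1$ starts with a node attaining $f^\circ$. It is optimal for $k=1$, so assume $k\ge2$. If some node has two anchors, seeding it and then $v^*$ is feasible and has ratio $1/k$. So assume that no node has two anchors.

Until its slack first becomes positive, an optimal policy $\pi^*$ must seed nodes with an inactive anchor. Otherwise it fails when all unobserved edges of probability below one are blocked. If its slack ever becomes positive with probability $\omega^*$, then
$$\mathrm{OPT}\le kf^\circ+\omega^*kf^*.\tag{4}$$

Policy $\pi_2$ colors each priority node red or blue, independently and uniformly. Let $q(v|A)$ be the probability that $R(v|A)$ contains a blue node. For at most $k-1$ rounds, $\pi_2$ maximizes $q$ among nodes with an inactive red anchor. Let $q_j$ be the maximum in round $j$. These rounds end early if no red node is inactive, or if the slack becomes positive. We call positive slack *success*, and after success $\pi_2$ seeds $v^*$. Let $\omega$ be the probability of success, and let $A$ be the active set at the end of these rounds. Activating a blue node causes success, so $\mathbb E\sum_jq_j\le\omega$.

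Run $\pi^*$ on the same realization. Let $\mathcal E$ be the event that its slack first becomes positive through a seed that has a red anchor and activates a blue node. Since $\pi^*$ is independent of the colors, $\Pr[\mathcal E]\ge\omega^*/4$.

Condition on the colors and on a failed history of $\pi_2$. The priority nodes in $A$ are exactly the red anchors that $\pi_2$ used. Let $v_1,v_2,\dots$ be the seeds with red anchors that $\pi^*$ selects in its first $k-1$ rounds, before having positive slack. Their anchors are distinct. The set $A$ is closed under live edges and contains no blue node. So, given also the history of $\pi^*$, the seed $v_i$ activates a new blue node with probability at most $q(v_i|A)$.

If $\pi_2$ used the anchor of $v_i$ in round $j$, assign $v_i$ to round $j$. If any $v_i$ remain, then $\pi_2$ ran all $k-1$ rounds and these seeds were candidates throughout. Assign them injectively to the remaining rounds. In both cases $q(v_i|A)\le q_j$ for the assigned round $j$. Hence
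$$\Pr[\mathcal E\text{ and failure}]\le\mathbb E\sum_jq_j\le\omega,$$
and so $\omega\ge\omega^*/8$.

Finally, $f^*-\Delta(v^*|A)$ is nonnegative and has expectation at most $\mathbb E|A|$. Thus
$$\sigma(\pi_2)\ge\mathbb E|A|+\mathbb E[\mathbf 1_{\rm success}\,\Delta(v^*|A)]\ge\omega f^*.$$
By (4), the better of $\pi_1$ and $\pi_2$ has ratio $1/(9k)$. Sampling to inverse-polynomial accuracy gives $1/(10k)$. ∎

### A.3 Proofs for Results in Section 4

**Proof of Lemma 4.1.** (1) Apply Fact A.2 with $\epsilon=\eta/5$. Take the smallest lexicographic power of the graph whose number $N$ of nodes satisfies $N^{1-\epsilon}\ge L$. Independence numbers multiply under this product. Since $N\le\nu L^{1/(1-\epsilon)}$, we have $3N^{1+\epsilon}\le L^{1+\eta}$ once $L$ exceeds a suitable polynomial in $\nu$.

For each node, take the set of its incident edges and pad it to size $N$ with private elements. An independent set gives pairwise disjoint sets. In the unsatisfiable case, Turán's theorem says that $\ell$ distinct nodes span $b\ge\ell^2/(2N^\epsilon)-\ell/2$ edges. Their sets have $y=\ell-b/N$. As $\mu\ge1/N$,
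$$(1+2\mu)y-\ell\le3\mu\ell-\frac{\ell^2}{2N^{1+\epsilon}}\le\tfrac92\mu^2N^{1+\epsilon}\le2L^\eta\mu^2L.$$

(2) Apply Fact A.1 with $\epsilon=\mu_*^2$, and take $\lceil L/L_*\rceil$ disjoint copies, where $L\ge L_*$. In the unsatisfiable case, each copy contributes to $(1+2\mu)y-\ell$ at most
$$L_*\max_{x\ge0}\big[(1+2\mu)(1-e^{-x}+\epsilon)-x\big]\le L_*\big(2\mu-\ln(1+2\mu)+2\epsilon\big)\le4\mu^2L_*.$$
The total is at most $8\mu^2L$. ∎

**Proof of Lemma 4.2.** Drop the index $j$. Ignoring collisions and already active nodes, $X$ is dominated by the size $\hat X$ of generation $d$ of a branching process. Its first generation is $\mathrm{Bin}(yNw,p)$ with $p=(1+\mu)/(Nw)$, and its offspring law is $\mathrm{Bin}(w,1/w)$. Every generation has mean $m$ and adds at most $m$ to the variance. So $\mathbb E\hat X^2\le md+m^2\le3d$.

The same comparison, started from one individual, handles a seed inside a lottery. All remaining seeds activate at most two priority nodes. This proves the dispersion bound.

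For the Laplace transform, put $u_1=1-e^{-\theta}$ and $u_{i+1}=1-(1-u_i/w)^w$. For $u\in[0,1]$, both $e^{-u}$ and $(1-u/w)^w$ are at least $(1-u/2)^2$, and $1-(1-u/2)^2\le u/(1+u/4)$. Hence $1/u_d\ge1/\theta+d/4$. Since $\mathbb Ee^{-\theta\hat X}=(1-pu_d)^{yNw}$ and $p\le1/8$,
$$-\ln\mathbb Ee^{-\theta X}\le\frac{m}{1/u_d-p}\le\frac{\theta m}{1+\theta d/8}\le\theta m(1-\theta d/9).$$

For the lower bound, consider one untouched lottery. Let $b_i$ count the activated nodes in its layer $i$, and put $q=(1+\mu)/N\le1$. Then $\mathbb Eb_1=q$ and $\mathbb Eb_i^2\le2qd$. Also,
$$\mathbb E[b_{i+1}\mid b_i]=w\big(1-(1-1/w)^{b_i}\big)\ge b_i-b_i^2/(2w).$$
Thus $\mathbb Eb_d\ge q(1-d^2/w)$. Summing over $N$ lotteries gives $\mathbb EX\ge(1+\mu)(1-1/(4k))\ge1+\mu/2$. ∎

**Proof of Lemma 4.3.** Track the *balance* $s+|A_i\cap P|-i$. First seed the sources of the gifts, which raises the balance to $\bar s$. Then, for $j=J,\dots,0$, seed $L_j$ selectors of rung $j$ whose sets are disjoint. If the balance reaches zero, or when the plan ends, finish with inactive priority nodes. This policy is feasible.

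On rung $j$ the increments $\xi=X-1$ of the balance are independent. They satisfy $\xi\ge-1$, $\mathbb E\xi\ge\mu_j/2$ and $\mathbb E\xi^2\le\mathbb EX^2\le3d_j$. For $\theta=\mu_j/(12d_j)$,
$$\mathbb Ee^{-\theta\xi}\le1-\theta\mu_j/2+3d_j\theta^2\le e^{-\theta\mu_j/4}.$$
Suppose that the rung starts with balance at least $z_j$. By the maximal inequality, the balance after $i$ of its seeds exceeds $\mu_ji/4$ for every $i\le L_j$, except with probability $e^{-\theta z_j}\le e^{-2(j+1)}$. The rung is then completed, and the next one starts with balance at least $z_{j-1}$. The failure probabilities sum to less than $1/2$. Completing rung $0$ activates $QN_0L_0$ leaves. ∎

**Proof of Lemma 4.4.** Fix any feasible policy. It may interleave the rungs arbitrarily.

*Step 1: the policy never goes into debt.* Let $X_i$ count the priority nodes activated in round $i$, excluding sources of gifts. Almost surely,
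$$\bar s+\sum_{t\le i}X_t-i\ge0\quad\text{for all }i.\tag{5}$$
Indeed, after any history there is a positive probability that all unobserved edges of probability below one are blocked. In that event every later round has $X_t\le1$. A violation of (5) would then leave fewer than $(i-\bar s)+(k-i)+(\bar s-s)=T$ active priority nodes.

*Step 2: a fortune with small drift.* A *$j$-round* seeds a selector or hub of rung $j$. Its *mass* $y$ is the number of new hubs divided by $N_j$. Put $K_j=C\mu_jL_j$. Call the first $K_j$ units of mass on rung $j$ *early* and the rest *late*. Write $y=y'+y''$ accordingly, and write $Y_j=Y_j'+Y_j''$ for the totals.

Charge $c=y+2\mu_jy''$ for a $j$-round, and $c=1$ for a round that belongs to no rung in this sense. If the first $\ell$ $j$-rounds have mass $Y$, their total charge is $Y+2\mu_j\max\{Y-K_j,0\}$. This is at most $\ell$, by $Y\le\ell$ and (2), after replacing each seeded hub by a set containing it. So (5) shows that the *fortune*
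$$F_i=\bar s+\sum_{t\le i}(X_t-c_t)$$
is nonnegative. By Lemma 4.2, its conditional drift is at most $\mu_j(y'-y'')$ in a $j$-round, and at most zero in the remaining rounds. Define
$$W=\bar s+\sum_j\mu_j\mathbb EY_j'.$$
Optional stopping gives
$$\mu_0\mathbb EY_0''\le W,\qquad\Pr[\max_iF_i\ge1/\theta]\le\theta W\quad(\theta>0).\tag{6}$$

*Step 3: variance limits the early mass.* Fix a rung $j$ satisfying (3), and put $\theta=\mu_j/(\gamma_jd_j)\le1/d_j$. In a round starting at fortune $F$, the conditional drift of $1-e^{-\theta F}$ is
$$e^{-\theta F}\big(1-\mathbb Ee^{-\theta(X-c)}\big)\le e^{-\theta F}\big(-\ln\mathbb Ee^{-\theta X}-\theta c\big).$$
By Jensen's inequality, this is at most $\theta\mu_ly'$ in an $l$-round, for any $l$, and at most zero in the remaining rounds. In a $j$-round, Lemma 4.2 improves the bound to
$$\theta\mu_jy'-e^{-\theta F}\theta^2d_jy/9.$$
The process starts at no more than $\theta\bar s$ and stays nonnegative. Summing the drifts gives
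$$\mathbb E\sum_{j\text{-rounds}}e^{-\theta F}y\le\frac{9W}{\theta d_j}.$$
So the $j$-rounds that start with $F\le1/\theta$ have expected total mass at most $25W/(\theta d_j)$. On the event that the fortune ever exceeds $1/\theta$, we use $Y_j'\le K_j$ and (6). Together with (3), this yields
$$\mu_j\mathbb EY_j'\le\frac{25\mu_jW}{\theta d_j}+\mu_jK_j\theta W\le26\gamma_jW.$$

*Step 4: summing over the rungs.* If rung $0$ satisfies the alternative condition, then $\mu_0\mathbb EY_0'\le\mu_0K_0\le\bar s$. Since $\sum_j26\gamma_j<1/2$, in either case $W\le2\bar s+W/2$. Hence $W\le4\bar s$. By (6) and the definition of $W$,
$$\mathbb EY_0\le2W/\mu_0\le8\bar s/\mu_0.$$
At most $QN_0Y_0+Q+k\le QN_0(Y_0+1)$ nodes become active, and $\bar s/\mu_0\ge1$. The lemma follows. ∎

**Proof of Theorem 4.5.** We treat both parts together, and specify the integers $C\ge1$ and $\bar s\le k$ at the end. Put $M=10^8C$, and assume
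$$k\ge3M^9,\qquad\bar s\ge2M(2+\log_2k)^6,\qquad\bar s-s\le k/3.\tag{7}$$

*Parameters.* Let $B'=\min\{B,\lfloor k/M^9\rfloor\}$, $b=B'/k\le M^{-9}$ and $a=a(\bar s,B')$. For rung $0$ set
$$d_0=\lfloor B'/3\rfloor,\qquad\mu_0=\frac{\lceil ak\rceil}{Mk},\qquad L_0=\lfloor k/3\rfloor,\qquad z_0=\frac{24d_0}{\mu_0}.$$
Then $a/M\le\mu_0\le2a/M$ and $z_0\le8Mb^{2/3}k\le k$. Put $z_j=2^{-j}z_0$, and let $J\ge0$ be least with $z_J\le\bar s$. For $1\le j\le J$ set
$$d_j=\Big\lfloor\min\Big\{\frac{B'}3,\frac{z_j}{M(j+1)^6}\Big\}\Big\rfloor,\qquad\mu_j=\frac{24(j+1)d_j}{z_j},\qquad L_j=\Big\lceil\frac{8z_j}{\mu_j}\Big\rceil.$$
Here $z_j>\bar s/2$ and $j\le1+\log_2k$, so (7) gives $d_j\ge1$.

*Conditions of Lemma 4.3.* The conditions on the $z_j$ hold by construction. For $j\ge1$,
$$L_j\le\frac{9z_j}{\mu_j}\le\frac{z_j^2}{2d_j}\le\frac{3z_j^2}{B'}+M(j+1)^6z_j.$$
Since $\sum_{j\ge1}(j+1)^62^{-j}<2\cdot10^4$,
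$$\sum_{j\ge1}L_j\le\frac{z_0^2}{B'}+2\cdot10^4Mz_0\le\big(64b^{1/3}+1.6\cdot10^5\,b^{2/3}\big)M^2k\le k/3.$$
So the gifts and all the rungs fit in the budget.

*Conditions of Lemma 4.4.* For $j\ge1$ we have $\mu_j\le24/(M(j+1)^5)\le\gamma_j$, and
$$C\mu_j^3L_j\le9C\mu_j^2z_j=216C(j+1)\mu_jd_j\le\frac{5184\,Cd_j}{M(j+1)^4}\le\gamma_j^2d_j.$$
For rung $0$, we have $\mu_0\le\gamma_0$. If $a=b^{1/3}$, then $C\mu_0^3L_0\le16Cd_0/M^3\le\gamma_0^2d_0$. Otherwise $a^2=\bar s/k$, and $C\mu_0^2L_0\le\bar s$.

*The gap.* Since $L_0\ge k/4$ and $B'\ge B/(2M^9)$, the quotient of the bounds in Lemmas 4.4 and 4.3 is
$$\frac{18\bar s}{\mu_0L_0}\le72M\,r(\bar s,B')\le144M^4\,r(\bar s,B).\tag{8}$$

For part 1, assume $\epsilon<1/2$. Take $\eta=\epsilon/7$, $C=\lceil k^\eta\rceil$ and $\bar s=\max\{s,\lceil k^{2\eta}\rceil\}$. Let $k$ be a sufficiently large polynomial in the size of the formula. Then (7) holds, and every rung has $k^{2\eta}/2\le L_j\le k$ and $\mu_jL_j\ge1$. So Lemma 4.1(1) supplies the families. Since $r(\bar s,B)\le2k^{2\eta}r(\max\{s,1\},B)$, the gap (8) is $O(k^{6\eta})\,r(\max\{s,1\},B)$, as required.

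For part 2, take $C=4$ and $\bar s=s$, again with $k$ a large polynomial. Then (7) holds and $J\le1+\log_2(1/\delta)$. Every $d_j$ and $L_j$ is $\Omega(k)$, with constants depending on $\delta$ and $\beta$. So all $\mu_j$ exceed a constant $\mu_*(\delta,\beta)>0$, and Lemma 4.1(2) supplies the families. The constant $144M^4$ in (8) does not depend on $\delta$ or $\beta$. ∎

**Proof of Theorem 4.6.** Take a family from Fact A.1 with error $\epsilon'$, and let $k=L_*$. Build a single rung of depth one, with no gifts, in which each edge from a hub into its lottery has probability $\rho/(Nw)$. A round of mass $y$ has $\mathbb EX\le\rho y$ and $\mathbb EX^2\le2$. Any other round has $X\le1$. So the dispersion is at most two.

In the satisfiable case, seed the $k$ disjoint selectors while the balance is positive, and finish with priority nodes. After $i$ selectors the balance has mean at least $(1-\rho)(k-i)$ and variance at most $k$. By Kolmogorov's inequality it stays positive for $(1-o(1))k$ rounds with probability $1-o(1)$. Hence $\mathrm{OPT}\ge(1-o(1))QNk$.

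In the unsatisfiable case, suppose that a feasible policy spends $\ell$ rounds on selectors and hubs, with total mass $Y$. Taking expectations in (5) gives $\mathbb E\ell\le s+\rho\,\mathbb EY$. Put $y=\mathbb EY/k$. Fact A.1 and Jensen's inequality give
$$y\le1-e^{-s/k-\rho y}+\epsilon'\le1-e^{-(1-\rho)-\rho y}+\epsilon'+1/k.$$
On $y\ge0$, the map $y\mapsto1-e^{-(1-\rho)-\rho y}$ has Lipschitz constant at most $\rho$ and fixed point $\alpha(\rho)$. Thus $y\le\alpha(\rho)+(\epsilon'+1/k)/(1-\rho)$. The spread is at most $QN(ky+1)$. Taking $\epsilon'$ small and $k$ large completes the proof. ∎
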